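\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\nnR}{\mathbb{R}_{\geq 0}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
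\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\DG}{\textnormal{\textsc{DoubleGreedy}}}

\title{Bicriteria Submodular Maximization with a Single Greedy Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Kuhnle proved that a non-negative submodular function can be maximized to within a factor of $1/2-\eps$ over any down-closed solvable convex set, provided that the constraint may be violated by a factor of $O(\eps^{-1})$. We give a short, self-contained proof of this theorem. Let $F$ be the multilinear extension of the objective. Our algorithm runs the ordinary Measured Continuous Greedy once on the damped function $\vx\mapsto F(\eps\vx)$, and then runs Double Greedy once on the box between $\eps\vx$ and $\vx$. The analysis consists of a telescoping sum and one chain of inequalities. The same idea gives short proofs of the combinatorial and deterministic versions of the theorem for cardinality, knapsack and matroid constraints.

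\medskip
\noindent\textbf{keywords:} submodular function, bicriteria approximation, down-closed convex set, knapsack constraint, matroid constraint, double greedy
\end{abstract}

\section{Introduction}\label{sec:introduction}

Many objectives in machine learning, economics and graph theory have diminishing returns, and submodularity is the standard way to express this property. Let $\cN$ be a ground set of $n$ elements. For a function $f\colon 2^\cN\to\nnR$, write $f(u\mid S)\triangleq f(S\cup\{u\})-f(S)$. The function is \emph{submodular} if
\[
	f(u\mid S)\geq f(u\mid T) \qquad \text{whenever } S\subseteq T\subseteq\cN \text{ and } u\notin T \enspace.
\]
All objectives in this paper are non-negative and submodular, and none is assumed to be monotone.

We consider maximizing such a function under a constraint that may be violated by a bounded amount. An algorithm is an \emph{$(\alpha,\beta)$-bicriteria approximation} if its output has (expected) value at least $\alpha$ times that of the best feasible solution, and always satisfies the constraint scaled up by $\beta$. We call $\alpha$ the \emph{approximation ratio} and $\beta$ the \emph{infeasibility ratio}.

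Whatever the value of $\beta$, a constant $\alpha>1/2$ requires exponentially many queries, because this is so even without a constraint~\cite{FMV11}. Crawford~\cite{Cra23} obtained a $(1/2-\eps,O(\eps^{-2}))$ guarantee for knapsack constraints. Feldman and Kuhnle~\cite{FK25} then studied bicriteria maximization for several classes of objectives. Their main theorem, which concerns general objectives, reduces the infeasibility ratio to $O(\eps^{-1})$ and applies to every down-closed solvable convex set~\cite[Theorem~5.6]{FK25}. They also gave combinatorial and deterministic versions of it for cardinality, knapsack and matroid constraints~\cite[Theorems~3.1 and~5.22]{FK25}. Liu and Zhang~\cite{LZ26} later made the number of queries linear in $n$ for knapsack constraints.

\subsection{Our Results}\label{ssc:our_results}

We reprove these three theorems of~\cite{FK25} with a simpler algorithm and analysis. We do not address the hardness results of that paper, or its results for monotone and symmetric objectives. Table~\ref{tbl:comparison} compares our proof with the two earlier routes to the main theorem that we know of.

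\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|c}
 & \textbf{Search over the constraint} & \textbf{Use of Double Greedy} & $\beta$\\
\hline
Feldman and Kuhnle~\cite{FK25} & $\Theta(\eps^{-1})$ guided greedy runs & $\Theta(\eps^{-1})$ calls & $O(\eps^{-1})$\\
Via Aggarwal and Lu~\cite{AL26} & no-regret learning & new weighted analysis & $2$\\
This paper & one ordinary greedy run & one call & $2/\eps$
\end{tabular}
\caption{Three ways to obtain the ratio $1/2-\eps$ over a down-closed solvable convex set.}\label{tbl:comparison}
\end{table}

\paragraph{Results for Convex Sets.}
Let $F$ be the multilinear extension of $f$. We run Measured Continuous Greedy~\cite{FNS11} on $\vx\mapsto F(\eps\vx)$ for time $2/\eps$, and then run Double Greedy~\cite{BFNS15} on the box $[\eps\vx,\vx]$. This is a $(1/2-\eps,2/\eps)$-bicriteria approximation (Theorem~\ref{thm:convex}), for three reasons.
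\begin{itemize}
	\item By concavity, adding $\eps\vx$ to an optimal solution loses at most an $\eps$ fraction of its value.
	\item Trimming the result so that it fits in the box loses at most about $F(\eps\vx)/2$, because the trimmed part was available to the greedy algorithm at every step.
	\item The guarantee of Double Greedy contains a term that pays for this second loss.
\end{itemize}

\paragraph{Results for Cardinality, Knapsack and Matroid Constraints.}
Over sets, damping amounts to keeping each greedy pick with a small probability, and Double Greedy is then run between the kept elements and the picked ones. Section~\ref{sec:warmup} presents this for cardinality constraints, and Section~\ref{ssc:combinatorial} covers knapsack and matroid constraints and removes the randomness. These proofs need none of the dummy elements, item splitting and charging maps of~\cite{FK25}.

\paragraph{Comparison with Earlier Proofs.}
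Feldman and Kuhnle need a greedy solution that barely harms the optimum. To find one, they compute $\Theta(\eps^{-1})$ solutions with a guided variant of Measured Continuous Greedy, steering each away from its predecessors. They then bound the overlap of these solutions, apply a sampling lemma to show that an average one is harmless, and post-process all of them. Damping makes the first solution harmless, so these steps disappear. We retain their idea of giving the greedy solution twice the budget and charging the remaining loss to the extra term of Double Greedy.

A second route comes from recent work on feasible solutions. A special case of an inequality of Aggarwal and Lu~\cite[Lemma~4.1]{AL26} states that
\[
	F(\vz)\leq 2F\Big(\frac{2\vx}{\vone+2\vx}\Big)+\inner{\vg(\vx)}{\vz-\vx}
	\qquad \forall\,\vx,\vz\in[0,1]^\cN \enspace,
\]
where the division is coordinate-wise and $\vg$ is an explicit vector field (see~\cite{Str26} for another presentation). Feeding $\vg$ to a no-regret algorithm gives a $(1/2-\eps,2)$-bicriteria approximation. This is stronger than the guarantee of~\cite{FK25}, and we do not match it; our contribution is the simplicity of the proof. The inequality is proved by redoing the analysis of Double Greedy for prescribed choices, recording the errors in $\vg$, sorting the coordinates by $x_u(1-x_u)$ and summing by parts. One then needs a regret bound, along with projections onto the constraint or a projection-free learner. Our proof uses Double Greedy unchanged and involves no online learning, and its discrete form needs neither a relaxation nor rounding.

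\paragraph{Origins of the Technique.}
Protecting a non-monotone optimum by keeping probabilities small is a known idea. Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ14} cap the coordinates in a fractional local search. Keeping greedy picks at random is the Sample Greedy algorithm of Feldman, Harshaw and Karbasi~\cite{FHK17}, which was adapted to knapsacks in~\cite{AFLLR20}. Closest in spirit is the streaming algorithm of Alaluf and Feldman~\cite{AF19}, which takes a small fraction of each accepted element and post-processes the support. Finally, for $\eps=1/2$ our vector $\eps\vx$ follows the update rule of More Measured Continuous Greedy, which~\cite[Section~6.1]{FK25} uses for symmetric objectives. What we add is the observation that one damped run supplies both corners of a box on which Double Greedy succeeds.

\section{Preliminaries}\label{sec:preliminaries}

Algorithms access $f$ through a value oracle, and arithmetic operations have unit cost. Inequalities between vectors are coordinate-wise, $\odot$ is the coordinate-wise product, and $[\vr,\vx]$ is the box of all vectors $\vq$ with $\vr\leq\vq\leq\vx$. We write $\vone$ for the all-ones vector, $\vone_u$ for the unit vector of an element $u$, and $a^+$ for $\max\{a,0\}$.

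\subsection{Convex Sets}\label{ssc:prelim_convex}

A non-empty compact convex set $\cP\subseteq[0,1]^\cN$ is \emph{down-closed} if $\vzero\leq\vs\leq\vt\in\cP$ implies $\vs\in\cP$. It is \emph{solvable} if linear functions can be maximized over it in polynomial time. For such a constraint, the objective is the \emph{multilinear extension}
\[
	F(\vx)\triangleq\sum_{S\subseteq\cN}\pi_\vx(S)f(S) \enspace,
	\qquad\text{where}\qquad
	\pi_\vx(S)\triangleq\prod_{u\in S}x_u\prod_{u\notin S}(1-x_u) \enspace.
\]
An infeasibility ratio of $\beta$ means that the output $\vy\in[0,1]^\cN$ obeys $\vy/\beta\in\cP$. We measure its value against the fractional optimum $\opt\triangleq\max_{\vz\in\cP}F(\vz)$.

The function $F$ is non-negative and affine in each coordinate. Its partial derivatives are expected marginal values of $f$, so submodularity gives $\nabla F(\vs)\geq\nabla F(\vt)$ whenever $\vs\leq\vt$ (see~\cite{CCPV11}). Hence, for $\vs\leq\vt$, the function $F$ is concave on the segment from $\vs$ to $\vt$, and
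\begin{equation}\label{eq:concave}
	\inner{\nabla F(\vt)}{\vt-\vs}\leq F(\vt)-F(\vs)\leq\inner{\nabla F(\vs)}{\vt-\vs} \enspace.
\end{equation}

The only other tool in the main proof is the fractional Double Greedy of Buchbinder, Feldman, Naor and Schwartz~\cite{BFNS15}. We include their argument for completeness.

\begin{lemma}\label{lem:double_greedy}
Given $\vr\leq\vx$ in $[0,1]^\cN$, one can compute, using $O(n)$ evaluations of $F$ in $[\vr,\vx]$, a vector $\vy=\DG(\vr,\vx)\in[\vr,\vx]$ such that $2F(\vy)\geq F(\vq)+\frac12F(\vr)$ for every $\vq\in[\vr,\vx]$.
\end{lemma}
\begin{proof}
Process the elements one at a time. For the current element $u$, let $w=x_u-r_u$, $a=w\cdot\partial_uF(\vr)$ and $b=-w\cdot\partial_uF(\vx)$. Each of $a$ and $b$ is a difference of two values of $F$, and $a+b\geq0$. Let $\theta=a^+/(a^++b^+)$, or $\theta=1/2$ if the denominator is zero. Move both $r_u$ and $x_u$ to $r_u+\theta w$. In the analysis, move $q_u$ there as well, which preserves $\vr\leq\vq\leq\vx$.

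This step increases $F(\vr)+F(\vx)$ by $\theta a+(1-\theta)b$. Since $-b\leq w\cdot\partial_uF(\vq)\leq a$, it decreases $F(\vq)$ by at most $\max\{(1-\theta)a^+,\theta b^+\}$. If $a^++b^+=0$, both quantities are zero. Otherwise, they equal
\[
	\frac{(a^+)^2+(b^+)^2}{a^++b^+} \qquad\text{and}\qquad \frac{a^+b^+}{a^++b^+} \enspace,
\]
and the first is at least twice the second. Thus, the potential $F(\vq)+\frac12F(\vr)+\frac12F(\vx)$ never decreases. At the end, the three vectors equal a common vector $\vy$, and the potential is $2F(\vy)$.
\end{proof}

\subsection{Cardinality, Knapsack and Matroid Constraints}

A knapsack constraint consists of prices $p_u\geq0$ and a budget $B$, and a set $S$ is feasible if $p(S)\triangleq\sum_{u\in S}p_u\leq B$. We discard elements with $p_u>B$, since they are in no feasible set. Unit prices and an integer budget give a cardinality constraint. In both cases, an infeasibility ratio of $\beta$ means $p(S)\leq\beta B$.\footnote{Next-fit packing splits such a set into at most $2\beta+1$ feasible sets. Measuring infeasibility against the convex hull of the feasible sets therefore changes only the constant.}

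Under a matroid constraint, the feasible sets are the independent sets of a matroid. They are closed under taking subsets and satisfy the \emph{augmentation} axiom: if $I$ and $J$ are independent and $|I|<|J|$, then $I\cup\{u\}$ is independent for some $u\in J\setminus I$. A union of $\beta$ independent sets has an infeasibility ratio of at most $\beta$.

For these constraints, $\OPT$ denotes an optimal feasible set. We use two known results, neither of which is needed for convex sets. The first is the set version of Lemma~\ref{lem:double_greedy}. It is the telescoped inequality of the cited analyses, applied to the function $T\mapsto f(R\cup T)$ on the ground set $A\setminus R$.

\begin{lemma}[\cite{BFNS15,BF18}]\label{lem:double_greedy_sets}
Given $R\subseteq A\subseteq\cN$, one can find in polynomial time a set $S=\DG(R,A)$ with $R\subseteq S\subseteq A$ such that $2f(S)\geq f(Q)+\frac12f(R)$ whenever $R\subseteq Q\subseteq A$. This holds in expectation for the combinatorial algorithm of~\cite{BFNS15}, and always for the deterministic algorithm of~\cite{BF18}.
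\end{lemma}

\begin{lemma}[Lemma~2.2 of~\cite{BFNS14}]\label{lem:sampling}
If $g$ is non-negative and submodular, and a random set $R$ contains each element with probability at most $\lambda$ (with arbitrary correlations), then $\bE[g(R)]\geq(1-\lambda)g(\varnothing)$.
\end{lemma}

\section{Warmup}\label{sec:warmup}

The idea is easiest to see for a cardinality constraint, where there are no error terms. The proof for convex sets in Section~\ref{ssc:convex} does not depend on this section. Let $\ell\triangleq\lceil\frac{1}{2\eps}\rceil$.

\begin{theorem}\label{thm:cardinality}
For every $\eps\in(0,1/2)$, Algorithm~\ref{alg:cardinality} is a polynomial time $(1/2-\eps,2\ell)$-bicriteria approximation for maximizing a non-negative submodular function under a cardinality constraint.
\end{theorem}

The algorithm maintains a set $A$ of picked elements and a subset $R\subseteq A$ of kept ones. The \emph{gain} of an element $u\notin A$ is $\gamma(u)\triangleq f(u\mid R)$, and $u$ is a \emph{candidate} if its gain is positive. By submodularity, gains never increase.

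\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Damped Greedy}$(f,B,\eps)$}\label{alg:cardinality}
Let $A\gets\varnothing$ and $R\gets\varnothing$.\;
\While{$|A|<2\ell B$ and there is a candidate}{
	Pick a candidate $u$ of maximum gain.\;
	Add $u$ to $A$, and with probability $1/\ell$ add it also to $R$.\label{line:coin}\;
}
\Return $\DG(R,A)$.
\end{algorithm}

The output is a subset of $A$, so its infeasibility ratio is at most $2\ell$. In the analysis, $A$, $R$ and $\gamma$ denote final values. Let $W$ be the total gain of the picked elements, each measured when it was picked. Let $C$ be the set of elements of $\OPT$ that are still candidates at the end, and let $\gamma(C)\triangleq\sum_{u\in C}\gamma(u)$.

\begin{observation}\label{obs:gain}
It always holds that $W\geq2\ell\cdot\gamma(C)$.
\end{observation}
\begin{proof}
If $C\neq\varnothing$, then $2\ell B$ elements were picked, each with a gain of at least $\max_{u\in C}\gamma(u)\geq\gamma(C)/B$.
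\end{proof}

Each coin on Line~\ref{line:coin} is independent of the past, so $\bE[f(R)]=f(\varnothing)+\bE[W]/\ell$. Each element also gets at most one coin. Together with Observation~\ref{obs:gain}, these facts give
\begin{equation}\label{eq:conditions}
	\bE\bigg[\sum_{u\in\OPT\setminus A}f(u\mid R)\bigg]\leq\frac{\bE[f(R)]}{2}
	\qquad\text{and}\qquad
	\Pr[u\in R]\leq\frac1\ell\quad\forall\,u\in\cN \enspace.
\end{equation}
The next lemma therefore completes the proof of Theorem~\ref{thm:cardinality}.

\begin{lemma}\label{lem:chain_sets}
If random sets $R\subseteq A$ obey~\eqref{eq:conditions}, then $S=\DG(R,A)$ obeys $\bE[f(S)]\geq(1/2-\eps)f(\OPT)$.
\end{lemma}
\begin{proof}
Let $Q=R\cup(\OPT\cap A)$. Then,
\begin{align*}
	(1-2\eps)f(\OPT)\leq\bE[f(R\cup\OPT)]
	&\leq\bE\bigg[f(Q)+\sum_{u\in\OPT\setminus A}f(u\mid R)\bigg]\\
	&\leq\bE\big[f(Q)+\tfrac12f(R)\big]\leq2\,\bE[f(S)] \enspace,
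\end{align*}
where the first inequality is Lemma~\ref{lem:sampling} for $g(T)=f(T\cup\OPT)$, the second is submodularity, the third is~\eqref{eq:conditions}, and the last is Lemma~\ref{lem:double_greedy_sets}.
\end{proof}

\section{General Constraints}\label{sec:general}

Section~\ref{ssc:convex} proves the main theorem, and Section~\ref{ssc:combinatorial} extends the warmup to knapsack and matroid constraints.

\subsection{An Algorithm for Down-Closed Convex Sets}\label{ssc:convex}

\begin{theorem}\label{thm:convex}
For every $\eps\in(0,1/2)$, there is a $(1/2-\eps,2/\eps)$-bicriteria approximation algorithm for maximizing the multilinear extension of a non-negative submodular function over a down-closed solvable convex set $\cP\subseteq[0,1]^\cN$. Its running time is polynomial in $n$ and $\eps^{-1}$.
\end{theorem}

We prove the theorem using Algorithm~\ref{alg:convex}. As in~\cite{FK25}, we analyze the algorithm assuming that $F$ can be evaluated exactly. Appendix~\ref{app:oracle} replaces the evaluations with sampling.

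\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Damped Continuous Greedy}$(F,\cP,\eps)$}\label{alg:convex}
Let $K\gets\lceil20n/\eps\rceil$ and $\vx^{(0)}\gets\vzero$.\;
\For{$k=0$ \KwTo $K-1$}{
	Let $\vv^{(k)}$ be a vector $\vv\in\cP$ maximizing $\inner{\nabla F(\eps\vx^{(k)})}{\vv\odot(\vone-\vx^{(k)})}$.\label{line:direction}\;
	Let $\vd^{(k)}\gets\vv^{(k)}\odot(\vone-\vx^{(k)})$ and $\vx^{(k+1)}\gets\vx^{(k)}+\frac{2}{\eps K}\vd^{(k)}$.\;
}
\Return $\vy\gets\DG(\eps\vx^{(K)},\vx^{(K)})$.
\end{algorithm}

Write $\vr^{(k)}\triangleq\eps\vx^{(k)}$, and let $\vx\triangleq\vx^{(K)}$ and $\vr\triangleq\vr^{(K)}$ be the corners of the final box.

\begin{observation}\label{obs:infeasibility}
The vectors $\vx^{(k)}$ are non-decreasing in $k$ and lie in $[0,1)^\cN$. Moreover, $\vr/2\in\cP$, and the infeasibility ratio of $\vy$ is at most $2/\eps$.
\end{observation}
\begin{proof}
The first claim holds because $\frac{2}{\eps K}<1$. For the others, note that $\frac\eps2\vy\leq\frac\eps2\vx=\frac12\vr\leq\frac1K\sum_k\vv^{(k)}$, and that $\cP$ is convex and down-closed.
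\end{proof}

Fix $\vz\in\cP$ with $F(\vz)=\opt$, and let $\hat\vz\triangleq\vz\odot(\vone-\vx)$ be the part of $\vz$ that the box misses. The algorithm could have moved along $\hat\vz$ at every step, which bounds the marginal value of this part.

\begin{lemma}\label{lem:greedy}
It holds that $\inner{\nabla F(\vr)}{\hat\vz}\leq\frac12F(\vr)+\frac\eps4\cdot\opt$.
\end{lemma}
\begin{proof}
Since $\vx^{(k)}\leq\vx$, we have $\hat\vz=\vv\odot(\vone-\vx^{(k)})$ for some $\vzero\leq\vv\leq\vz$. This $\vv$ belongs to $\cP$, so the choice on Line~\ref{line:direction} gives
\begin{equation}\label{eq:choice}
	\inner{\nabla F(\vr)}{\hat\vz}\leq\inner{\nabla F(\vr^{(k)})}{\hat\vz}\leq\inner{\nabla F(\vr^{(k)})}{\vd^{(k)}} \enspace.
\end{equation}
Let $m_u\triangleq\max_{\vv\in\cP}v_u$, so that $\vd^{(k)}\leq\vm$. As $\vr^{(k+1)}-\vr^{(k)}=\frac2K\vd^{(k)}$, Inequality~\eqref{eq:concave} bounds the right side of~\eqref{eq:choice} by
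\[
	\tfrac K2\big[F(\vr^{(k+1)})-F(\vr^{(k)})\big]+\inner{\nabla F(\vr^{(k)})-\nabla F(\vr^{(k+1)})}{\vm} \enspace.
\]
Both terms telescope. Averaging over $k$ and using $F(\vzero)\geq0$, we get
\[
	\inner{\nabla F(\vr)}{\hat\vz}\leq\tfrac12F(\vr)+\tfrac1K\inner{\nabla F(\vzero)-\nabla F(\vr)}{\vm} \enspace.
\]
The last term is the discretization error. For every $u$, we have $m_u\partial_uF(\vzero)=F(m_u\vone_u)-F(\vzero)\leq\opt$. By concavity and $\vr/2\in\cP$, we also have
\[
	-\partial_uF(\vr)=2\big[F(\vr)-F(\vr+\tfrac12\vone_u)\big]\leq2F(\vr)\leq4F(\vr/2)\leq4\cdot\opt \enspace.
\]
Since $m_u\in[0,1]$, the error is at most $\frac{5n}{K}\cdot\opt\leq\frac\eps4\cdot\opt$.
\end{proof}

\begin{lemma}\label{lem:chain}
The output of Algorithm~\ref{alg:convex} obeys $F(\vy)\geq(\frac12-\frac{5\eps}{8})\cdot\opt$.
\end{lemma}
\begin{proof}
Let $\vq=\vr+\vz\odot(\vx-\vr)$, which lies in $[\vr,\vx]$. The point $\vq+\hat\vz=\vz+\eps\vx\odot(\vone-\vz)$ is an $\eps$ fraction of the way from $\vz$ to the larger vector $\vz+\vx\odot(\vone-\vz)\in[0,1]^\cN$. Therefore,
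\begin{align*}
	(1-\eps)F(\vz)\leq F(\vq+\hat\vz)
	&\leq F(\vq)+\inner{\nabla F(\vr)}{\hat\vz}\\
	&\leq F(\vq)+\tfrac12F(\vr)+\tfrac\eps4\cdot\opt
	\leq2F(\vy)+\tfrac\eps4\cdot\opt \enspace,
\end{align*}
where the first inequality uses concavity on this segment and non-negativity, the second uses~\eqref{eq:concave} and $\vr\leq\vq$, the third is Lemma~\ref{lem:greedy}, and the last is Lemma~\ref{lem:double_greedy}.
\end{proof}

Algorithm~\ref{alg:convex} maximizes $K$ linear functions over $\cP$ and evaluates $F$ at $O(nK)$ points. Theorem~\ref{thm:convex} thus follows from Observation~\ref{obs:infeasibility} and Lemma~\ref{lem:chain}, with the remaining slack of $3\eps/8$ covering the sampling error in Appendix~\ref{app:oracle}.

\subsection{Combinatorial and Deterministic Algorithms}\label{ssc:combinatorial}

\begin{theorem}\label{thm:combinatorial}
Let $\eps\in(0,1/2)$ and $\ell=\lceil\frac1{2\eps}\rceil$. Maximizing a non-negative submodular function admits a polynomial time $(1/2-\eps,2\ell)$-bicriteria approximation under a matroid constraint, and a polynomial time $(1/2-\eps,2\ell+1)$-bicriteria approximation under a knapsack constraint. Each guarantee is achieved by a randomized combinatorial algorithm, and also by a deterministic algorithm.
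\end{theorem}

We change only the rule by which Algorithm~\ref{alg:cardinality} picks elements.
\begin{itemize}
	\item \textbf{Knapsack.} While $p(A)\leq2\ell B$ and there is a candidate, pick one that minimizes the ratio of price to gain. At the end, $p(A)\leq(2\ell+1)B$.
	\item \textbf{Matroid.} Perform $2\ell$ rounds, each starting with $I=\varnothing$. While some candidate can be added to $I$ without violating independence, pick such a candidate of maximum gain, and add it also to $I$. At the end, $A$ is a union of $2\ell$ independent sets.
\end{itemize}
Since the output is a subset of $A$, the infeasibility ratios are as claimed. Define $W$, $C$ and $\gamma(C)$ as in Section~\ref{sec:warmup}.

\begin{lemma}\label{lem:gain_general}
Under either rule, $W\geq2\ell\cdot\gamma(C)$. This holds for any definition of the gains under which they never increase.
\end{lemma}
\begin{proof}
Assume that $C\neq\varnothing$. Every $u\in C$ was a candidate throughout the execution, with a gain of at least $\gamma(u)$.

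For a knapsack, let $\gamma_v$ be the gain of $v\in A$ when it was picked. The rule ensures that $p_v\gamma(u)\leq p_u\gamma_v$ for all $v\in A$ and $u\in C$. Summing over these pairs gives $p(A)\gamma(C)\leq p(C)W\leq BW$. As a candidate remains, $p(A)>2\ell B$, and the claim follows.

For a matroid, list $C$ as $o_1,\dotsc,o_{|C|}$ in non-increasing order of final gain. Consider any round at a moment when $|I|=j-1<|C|$. By augmentation, one of $o_1,\dotsc,o_j$ can be added to $I$. Hence, the round makes a $j$-th pick, whose gain is at least $\gamma(o_j)$. Each of the $2\ell$ rounds therefore contributes at least $\gamma(C)$ to $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:combinatorial}]
With Lemma~\ref{lem:gain_general} in place of Observation~\ref{obs:gain}, we obtain~\eqref{eq:conditions} as before. Lemma~\ref{lem:chain_sets} then gives the randomized guarantee.

To remove the coins, we use the simultaneous greedy technique of~\cite{Kuh19,FHK23}. Maintain a partition of $A$ into $\ell$ initially empty parts $R_1,\dotsc,R_\ell$. Define the gain of $u$ as $\frac1\ell\sum_if(u\mid R_i)$, and put each picked element in a part where its marginal value is largest. Gains still never increase, so
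\[
	\frac1\ell\sum_{i=1}^\ell f(R_i)\geq\frac W\ell\geq2\gamma(C)\geq\frac2\ell\sum_{i=1}^\ell\sum_{u\in\OPT\setminus A}f(u\mid R_i) \enspace.
\]
Since the parts are disjoint, a uniformly random part $R$ obeys~\eqref{eq:conditions}. By Lemma~\ref{lem:chain_sets}, the best of the $\ell$ sets $\DG(R_i,A)$, each computed deterministically, has value at least $(1/2-\eps)f(\OPT)$.
\end{proof}

\appendix

\section{Implementation with a Value Oracle}\label{app:oracle}

This appendix implements Algorithm~\ref{alg:convex} using only queries to $f$. Because $\opt$ is a fractional optimum, it can be much smaller than the values $f(\{u\})$, so we estimate $F$ by importance sampling.

Recall that $m_u=\max_{\vv\in\cP}v_u$, and delete the elements with $m_u=0$. The derivatives on Line~\ref{line:direction} can be computed from
\begin{equation}\label{eq:derivative}
	m_u\cdot\partial_uF(\vr^{(k)})=2\big[F(\vr^{(k)}+\tfrac{m_u}{2}\vone_u)-F(\vr^{(k)})\big] \enspace.
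\end{equation}
Observation~\ref{obs:infeasibility} holds for any choice of vectors $\vv^{(k)}\in\cP$ and $\vy\in[\vr,\vx]$. Thus, estimation errors do not affect the infeasibility ratio, and $F$ is needed only at points $\vs\leq\frac2\eps\vm$.

\begin{lemma}\label{lem:estimate}
Let $\vs\in[0,1]^\cN$ obey $\vs\leq\frac2\eps\vm$, and let $\xi,\delta\in(0,1)$. In time polynomial in $n$, $\eps^{-1}$, $\xi^{-1}$ and $\log\delta^{-1}$, one can compute a number that is within $\xi\cdot\opt$ of $F(\vs)$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $\vt=\vs+\frac1{2n}(\vone-\vs)$, draw a set $S$ from the distribution $\pi_\vt$, and let
\[
	L=\frac{\pi_\vs(S)}{\pi_\vt(S)}=\Big(1-\frac1{2n}\Big)^{|S|-n}\prod_{u\in S}\frac{s_u}{t_u} \enspace.
\]
Then $\bE[L\cdot f(S)]=F(\vs)$. Since $t_u\geq\max\{s_u,\frac1{2n}\}$, we have $L\leq2$, and also $L\leq4ns_u\leq8nm_u/\eps$ for every $u\in S$. Moreover, $f(\varnothing)\leq\opt$ and $m_uf(\{u\})\leq F(m_u\vone_u)\leq\opt$. By submodularity and non-negativity,
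\[
	0\leq L\cdot f(S)\leq L\cdot f(\varnothing)+\sum_{u\in S}L\cdot f(\{u\})\leq(2+8n^2/\eps)\cdot\opt \enspace.
\]
Hoeffding's inequality now shows that the average of $O(n^4\eps^{-2}\xi^{-2}\log(2/\delta))$ independent samples has the required accuracy.
\end{proof}

Set $\xi=\eps/(28n)$, and use fresh samples for each of the $O(nK)$ evaluations. Choose $\delta$ so that, by the union bound, all the estimates are accurate with probability at least $1-\eps/2$. In this event, the analysis changes in two places.
\begin{itemize}
	\item By~\eqref{eq:derivative}, each $m_u\partial_uF(\vr^{(k)})$ is known to within $4\xi\cdot\opt$. Both $\hat\vz$ and $\vd^{(k)}$ lie in $[\vzero,\vm]$, so~\eqref{eq:choice} holds up to an additive $4n\xi\cdot\opt$, and hence so does Lemma~\ref{lem:greedy}.
	\item In Lemma~\ref{lem:double_greedy}, $\theta$ is computed from estimates $\tilde a,\tilde b$ that are within $\eta=2\xi\cdot\opt$ of $a,b$. Substituting the estimates changes each of $\theta a+(1-\theta)b$ and $\max\{(1-\theta)a^+,\theta b^+\}$ by at most $\eta$. If $\tilde a^++\tilde b^+>0$, the calculation in that proof applies to the estimates, so the potential drops by at most $3\eta/2$. Otherwise $\theta=1/2$, the first quantity is non-negative, and the second is at most $\eta$. The total drop is therefore at most $3n\xi\cdot\opt$.
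\end{itemize}
The chain of inequalities in Lemma~\ref{lem:chain} now gives $2F(\vy)\geq(1-\frac{5\eps}4-7n\xi)\cdot\opt=(1-\frac{3\eps}2)\cdot\opt$. Since $F$ is non-negative,
\[
	\bE[F(\vy)]\geq\Big(1-\frac\eps2\Big)\Big(\frac12-\frac{3\eps}4\Big)\cdot\opt\geq\Big(\frac12-\eps\Big)\cdot\opt \enspace,
\]
which proves Theorem~\ref{thm:convex} in the value oracle model.

\end{document}
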